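# How Small Can the Client-Side Model Be? A Worst-Case Harmonic-Mean Law for Personalized Split Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**—In personalized split inference, introduced with SplitGP, a client classifies its $s$ main classes locally and relies on a server for the other $Q-s$ classes. The client must therefore recognize which samples are not its own. We determine the worst-case storage cost of this decision for one-round schemes, assuming that any $n$ classes can be classified exactly with $nB$ parameter bits. Performance is averaged over uniformly random main classes. The class counts are fixed, while $B$ and the input length grow, each subexponentially in the other. To answer all main samples correctly at the client and keep the out-of-distribution error at most $e$, the storage needed is asymptotically a weighted *harmonic* mean of the personalized and full model sizes, rounded up to whole classes. Without a server it is the *arithmetic* mean with the same weights, $e$ and $1-e$. We also determine the minimax tradeoff among storage, uplink load and error when main classes are at least as frequent as the others. For linear models with one relevant feature per class, we find the optimal split when the cut layer is narrow.

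## I. Introduction

An edge device mostly sees a few familiar classes, but it is occasionally asked about others. Han et al. [1] proposed SplitGP for this situation. A small client-side model answers when its prediction has low entropy, and otherwise sends its features to a server-side model. In one of their experiments, the client stores about 11% of the full model and offloads about 20% of the test samples. Two issues arise in asking how far such savings can go.

**Issue 1: Recognizing versus classifying.** The splitting rule of [1, Proposition 1] starts from the smallest client-side model that personalizes well. However, a model that separates the main classes from each other need not separate them from the out-of-distribution (OOD) classes. The server cannot correct an OOD sample that the client keeps.

**Issue 2: Coupled resources.** The latency analysis of [1] takes the client storage, the offloading rate and the cut-layer size as given. At a fixed accuracy, these quantities constrain each other. A lower bound is needed to tell whether a better exit rule or feature extractor could reduce all three.

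This leads to the following question: *If a few classes can be classified with a small model, how much storage and communication does a client need for both personalization and generalization?*

**Overview of approach.** We let the client store a model for its $s$ main classes and $n-s$ random *decoy* classes, and offload whenever that model predicts a decoy. By symmetry, a sample from an unstored class is kept with probability $s/n$. Our main result is that this rule cannot be improved in the worst case. We construct tasks on which a client with room for $n$ classes cannot make a decision much more than $n$ times likelier under one class than under the class average. This holds however the client encodes its model.

**Summary of contributions.** We assume $B$ bits per class (Assumption 1), consider one-round schemes, and average over random main classes. Optimality is in the worst case over tasks and is asymptotic for fixed $Q$.

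- We give the decoy scheme and its error–offloading curve (Sec. III).
- We prove a matching lower bound for all schemes, including the leading constants (Sec. IV). It gives the harmonic-mean law, and shows that the offloaded features may have to be almost as long as the input.
- For linear models with one relevant feature per class and a narrow cut layer, we find the best OOD accuracy compatible with perfect personalization (Sec. V).

To our knowledge, these are the first matching storage–offloading bounds for the main/OOD inference scenario of [1].

## II. Related Works

**Personalized split learning.** SplitGP [1], its journal version [2] and the recent HARMONY [3] give training methods, convergence guarantees and latency evaluations for particular designs. Our lower bounds apply to every one-round design, however it is trained.

**Specialists and deferral.** Specialist models with an extra class for all other labels appear in [4], [5]. Jitkrittum et al. [6] identify settings where confidence-based deferral is suboptimal. Fang et al. [7] give conditions under which OOD detection cannot be learned from in-distribution data. In our setting the designer knows every class distribution, so the obstruction is storage alone. The symmetry behind our upper bound is familiar from target–decoy searches [8] and conformal prediction [9]. Our contribution is its optimality.

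**Memory lower bounds.** For approximate membership, the optimal false-positive rate falls exponentially in the bits per key [10], and Guo and Li [11] give a two-sided rate–distortion theorem. Our false-acceptance rate instead behaves like the reciprocal of the storage, until the storage approaches that of the full model. Westover and O'Sullivan [12] bound the memory and sensing rates needed to recognize random patterns. Brown et al. [13] use one-way communication to show that learning can require memorization. These works do not treat a client that chooses between answering and offloading.

**Proof techniques.** Our score distribution is a scale mixture of uniforms, an idea from the game of googol [14], [15]. Reducing arbitrary stored bits to a few known coordinates follows presampling [16] and query-to-communication lifting [17], in particular the use of sunflowers in [18]. We need the leading constant in both storage and message length, so we prove the required statement directly. The only outside results used are Hoeffding's lemma and inequality.

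## III. Proposed Decoy Algorithm

Write $[Q]=\{1,\dots,Q\}$ and $\log=\log_2$. A *task* $w$ specifies class distributions $P_1^w,\dots,P_Q^w$ on an input space $\mathcal X$. A *family* is a finite collection of tasks. The family is known when the system is designed, whereas knowledge of the task must be stored in the parameters.

The following assumption expresses that a few classes need only a small model.

**Assumption 1 ($B$ bits per class).** For every nonempty $T\subseteq[Q]$, there is an architecture $g_T:\{0,1\}^{|T|B}\times\mathcal X\to T$ with the following property. For each task $w$, some parameter string makes $g_T$ output $y$ almost surely under $P_y^w$, for all $y\in T$.

For example, this holds if the label is the unique maximizer of $Q$ scores with $B$ parameter bits each. We fix one parameter string for each pair $(w,T)$ and write $g_T(x)$ for the prediction.

**Inference scenario and goal.** The client's main classes form a uniformly random set $S\subset[Q]$ of size $s$, where $1\le s<Q$. As in [1], $\rho$ is the ratio of OOD to main test samples. Each main class and each OOD class has probability, respectively,
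$$
\pi_1=\frac1{s(1+\rho)},\qquad \pi_0=\frac{\rho}{(Q-s)(1+\rho)}.
$$
We assume $0<\rho\le(Q-s)/s$, so that $\pi_0\le 1/Q\le\pi_1$.

A *scheme with storage $m$* consists of three measurable maps:

1. A training map produces the client's parameters $c(w)\in\{0,1\}^m$.
2. The client computes $M(c,x)$, which is either a final label or a binary string sent to the server.
3. If a string is sent, the server computes the final label from that string and $w$.

The maps may depend on the family, $S$, $\rho$ and a shared random seed. Computation is unrestricted. SplitGP is the case where $c$ holds the client-side layers, the auxiliary classifier and the entropy threshold.

Let $\hat y$ be the final label. We use four measures, each averaged over $S$ and the seed:

- the *error* $\varepsilon=\Pr(\hat y\ne y)$;
- the *offloading rate* $\beta$, the probability that a string is sent;
- the *personalization* $p$, the probability that a main sample is labeled correctly at the client;
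- the *generalization* $A$, the probability that an OOD sample receives the correct final label.

### A. Client-Side and Server-Side Inference

> **Algorithm 1: Decoy inference with storage $nB$**
>
> **Deployment.** Use the seed to choose a uniformly random set $T\supseteq S$ of size $n$. Store $g_T$ at the client and $g_{[Q]}$ at the server.
>
> **Inference.** If $g_T(x)\in S$, output $g_T(x)$. Otherwise send $x$ to the server, which outputs $g_{[Q]}(x)$.

### B. Error and Offloading Rate

For $s\le n<Q$, define
$$
\sigma_n(\varepsilon)=\frac{n\varepsilon}{\pi_0(Q-n)},\qquad
\beta_n(\varepsilon)=\Big[1-\varepsilon-\pi_0\sigma_n(\varepsilon)-(\pi_1-\pi_0)\min\{\sigma_n(\varepsilon),s\}\Big]_+ . \tag{1}
$$
The graph of $\beta_n$ joins the points $(0,1)$, $(\varepsilon^\circ,\beta^\circ)$ and $(\pi_0(Q-n),0)$ by line segments, where
$$
\varepsilon^\circ=\frac{\pi_0s(Q-n)}{n},\qquad \beta^\circ=\frac{\rho}{1+\rho}-\varepsilon^\circ .
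$$
These points correspond to $\sigma_n=0$, $s$ and $n$.

**Theorem 1 (Achievability).** *Let $\mathcal X=\{0,1\}^q$ and $s\le n<Q$, and suppose Assumption 1 holds. On every task, Algorithm 1 has*
$$
p=1,\qquad 1-A=\frac sn\cdot\frac{Q-n}{Q-s}. \tag{2}
$$
*For every $\varepsilon\ge0$, some scheme with storage $nB$ and $q$-bit messages has error at most $\varepsilon$ and offloading rate $\beta_n(\varepsilon)$ on every task.*

*Proof.* Main samples are answered correctly at the client, and samples from $T\setminus S$ are answered correctly at the server. An OOD label lies outside $T$ with probability $(Q-n)/(Q-s)$.

Condition on $T$, on such a label, and on $x$. Then $g_T(x)$ is a fixed element of $T$, while $S$ is a uniform $s$-subset of $T$. The client keeps and mislabels the sample with probability $s/n$. Otherwise the server labels it correctly. This proves (2) and gives the point $(\varepsilon^\circ,\beta^\circ)$.

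Always offloading gives $(0,1)$. Always outputting $g_T(x)$ gives $(\pi_0(Q-n),0)$. Randomizing between adjacent points gives (1). ∎

The algorithm also tolerates imperfect models. Suppose $g_T$ has error $e_n$ on average over $T$ and its classes, and $g_{[Q]}$ has class-averaged error $e_Q$. The symmetry argument is unchanged, so a union bound gives $\varepsilon\le\varepsilon^\circ+e_n+e_Q$ and $\beta\le\beta^\circ+e_n$.

**Table I. Resources and OOD error under Assumption 1.**

| Method | Client storage | Expected uplink bits | OOD error |
|---|---|---|---|
| Server only | $0$ | $q$ | $0$ |
| Client only, all classes | $QB$ | $0$ | $0$ |
| Client only, $n$ classes | $nB$ | $0$ | $\frac{Q-n}{Q-s}$ |
| Algorithm 1 | $nB$ | $\beta^\circ q$ | $\frac sn\cdot\frac{Q-n}{Q-s}$ |

## IV. Lower Bound Analysis

In the lower bounds, all measures are also averaged over a uniformly random task of the family. They therefore constrain any guarantee that holds for every task.

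### A. Main Theorem and Discussions

**Theorem 2 (Converse).** *For every $Q\ge2$ and $\delta\in(0,1)$, there is a constant $C$ such that, for every $B\ge1$, there are families satisfying Assumption 1 in each of the following settings.*

*(a) The inputs are $q$-bit strings, for any given $q\ge\log B+C$. Put $B'=B-\log q-C$, and call a message long if it has at least $q-\log B-C$ bits.*

*(b) The inputs lie in $[0,1]^{Q\times 2^B}$, and each task is solved by a linear classifier with one nonzero weight per class. Put $B'=B-C$, and call every message long.*

*On these families, for all $s\le n<Q$ and $0<\rho\le(Q-s)/s$, every scheme with storage $m\le(n+1)B'$ satisfies*
$$
\Pr(\text{a long message is sent})\ge\beta_n(\varepsilon+\delta), \tag{3}
$$
$$
A\le\frac{Q}{Q-s}\Big(1-\frac{sp-\delta}{n}\Big). \tag{4}
$$
*If the scheme never offloads, then also*
$$
sp+(Q-s)A\le n+\delta. \tag{5}
$$

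**Corollary 1 (Harmonic-mean law and optimal uplink).** *Fix $s$, $Q$ and $\rho$. Let $B,q\to\infty$ with $\log q=o(B)$ and $\log B=o(q)$. Consider guarantees that hold on every task of every family on $\{0,1\}^q$ satisfying Assumption 1.*

*(i) For fixed $e\in(0,1)$, the least storage that guarantees $p=1$ and $A\ge1-e$ is*
$$
(\lceil H\rceil-o(1))B,\qquad\text{where}\quad \frac1H=\frac es+\frac{1-e}{Q}.
$$

*(ii) Without offloading, that storage is $(\lceil es+(1-e)Q\rceil-o(1))B$.*

*(iii) Fix $\mu\in[s,Q)$ and $\varepsilon\ge 0$. With storage $\lfloor\mu B\rfloor$ and error at most $\varepsilon$, the minimax expected uplink load is $(\beta_{\lfloor\mu\rfloor}(\varepsilon)+o(1))q$ bits per sample.*

*Proof.* The OOD error in (2) equals $(1/n-1/Q)/(1/s-1/Q)$, which is at most $e$ exactly when $n\ge H$. Theorem 1 therefore gives the upper bound in (i). If $\lceil H\rceil=Q$, the client stores the full model.

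For the lower bound, take $n=\lceil H\rceil-1\ge s$. For small enough $\delta$, (4) with $p=1$ gives $A<1-e$. Hence the storage must exceed $(n+1)B'$.

Part (ii) follows in the same way from the third row of Table I and (5). Part (iii) follows from Theorem 1, (3) and the continuity of $\beta_n$. ∎

For example, take $Q=1000$, $s=2$ and $e=0.05$. Personalization alone needs storage for 2 classes. Adding 95% OOD accuracy raises this to 951 classes without a server, and to 39 classes with one. In general $H\le s/e$, however many classes there are.

The case $n=s$ is also informative. Here $\beta_s(\varepsilon)=[1-\varepsilon(1+\rho)/\rho]_+$, which is attained by offloading at random. Thus, on the hard families, a client with room only for its personalized model gains essentially nothing from entropy or any other confidence score.

### B. Lower Bound Proof

Put $\eta=\delta/(3Q+5)$, $L=Q2^{Q+1}/\eta$ and $D=2^B$.

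**Step 1: Constructing the scores.** For class $y$, draw $\xi_y$ with density $1/(Lt)$ on $t\in[e^{-L},1]$. Given $\xi_y$, draw the other $Q-1$ scores independently and uniformly from $[0,\xi_y]$. The resulting density on $[0,1]^Q$ is
$$
\ell_y(\xi)=\frac{\xi_y^{-Q}}{L}\,\mathbf 1\{\xi_y\ge e^{-L},\ \xi_y>\xi_j\text{ for all }j\ne y\}.
$$
Let $\bar\ell=\frac1Q\sum_y\ell_y$. For $I\subseteq[Q]$, let $\ell_{y,I}$ and $\bar\ell_I$ be the marginal densities of the coordinates in $I$.

**Lemma 1.** *For every $y$ and every $I$ of size $k\ge1$, we have $\int(\ell_{y,I}-k\bar\ell_I)_+\le2/L$.*

*Proof.* Let $v=\max_{i\in I}\xi_i$. For almost every $\xi_I$ with $v\ge e^{-L}$,
$$
\ell_{j,I}=\frac{v^{-k}}L\mathbf 1\{\xi_j=v\}\quad(j\in I),\qquad
\ell_{j,I}=\frac1L\int_v^1t^{-k-1}dt=\frac{v^{-k}-1}{kL}\quad(j\notin I).
$$
Summing over $j$ gives
$$
k\bar\ell_I=\frac1L\Big(v^{-k}-\frac{Q-k}{Q}\Big).
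$$
Since $\ell_{y,I}\le v^{-k}/L$, the integrand is at most $1/L$ in this region. The region $v<e^{-L}$ has volume $e^{-kL}$, and there $\ell_{y,I}\le e^{kL}/(kL)$. It contributes at most another $1/L$. ∎

Define functions on $[0,1]^Q$ by
$$
r=\sum_y\sum_{I\ne\emptyset}\big(\ell_{y,I}-|I|\bar\ell_I\big)_+,\qquad
\Phi_{y,n}=\ell_y-n\bar\ell-r\quad(1\le n\le Q).
$$
Lemma 1 gives $\int r\le\eta$. For uniform $\xi\in[0,1]^Q$, we have
$$
\mathbb E[\Phi_{y,n}(\xi)\mid\xi_I]\le0\qquad\text{whenever }|I|\le n. \tag{6}
$$
Indeed, for nonempty $I$ the left side is at most $\ell_{y,I}-n\bar\ell_I-(\ell_{y,I}-|I|\bar\ell_I)_+$. For empty $I$ it is at most $1-n$. Also, $\Phi_{y,Q}\le0$ everywhere.

Choose $\Lambda\ge1$, depending only on $Q$ and $\delta$, that bounds all of $\ell_y$, $r$ and $|\Phi_{y,n}|$. Put $\kappa=\eta^2/(2\Lambda^2)$.

**Step 2: Constructing the tasks.** Let $U$ be the uniform distribution on $\mathcal X$. A *table* consists of functions $G_{j,i}:\mathcal X\to[0,1]$ for $j\in[Q]$ and $i\in[D]$. For $w\in[D]^Q$, define
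$$
\xi^w(x)=\big(G_{j,w_j}(x)\big)_{j\in[Q]},\qquad
dP_y^w=\frac{\ell_y(\xi^w(x))}{Z_y^w}\,dU,
$$
where $Z_y^w$ is the normalizing constant. Write $\bar P^w=\frac1Q\sum_yP_y^w$.

Under $P_y^w$, class $y$ has the strictly largest score. Thus Assumption 1 holds, with $(w_j)_{j\in T}$ as the parameters of $g_T$.

In setting (b), take $G_{j,i}(x)=x_{j,i}$. Then $Z_y^w=1$ and $\mathbb E_U\,r(\xi^w)\le\eta$. The table for setting (a) is supplied by the next lemma.

Call $w$ *$n$-biased on* a set $E$ of positive measure if
$$
\mathbb E_U[\Phi_{y,n}(\xi^w)\mid E]>\eta\quad\text{for some }y.
$$
No tuple is $Q$-biased. For $I\ne[Q]$, an *$I$-sunflower* is a set of tuples that agree on $I$ and pairwise differ at every coordinate outside $I$.

**Lemma 2.** *Consider $I$-sunflowers whose members are all $n$-biased on a set $E$, where $1\le n<Q$ and $|I|\le n$.*

*(a) Put $k_0=12QB/\kappa$, and suppose $2^q\ge k_0$. There is a table on $\{0,1\}^q$ for which every such sunflower with $|E|\ge k_0$ has at most $3q/\kappa$ members. This table also satisfies, for all $w$ and $y$,*
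$$
|Z_y^w-1|\le\eta,\qquad \mathbb E_U\,r(\xi^w)\le2\eta. \tag{7}
$$

*(b) For the table $G_{j,i}(x)=x_{j,i}$, every such sunflower has at most $\kappa^{-1}\ln(1/U(E))$ members.*

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{tX}\le e^{t^2\Lambda^2/2}$ for $t>0$, whenever $|X|\le\Lambda$ and $\mathbb EX\le0$. Set $t=\eta/\Lambda^2$. A sum $V$ of $N$ independent variables of this kind then satisfies
$$
\mathbb E\,e^{t(V-\eta N)}\le e^{-\kappa N}. \tag{8}
$$

For (b), let $w^1,\dots,w^h$ be the sunflower, and let $y_i$ witness the bias of $w^i$. Put $V=\sum_i\Phi_{y_i,n}(\xi^{w^i}(x))$ with $x\sim U$. Given the shared scores on $I$, the summands depend on disjoint coordinates of $x$. They have nonpositive means by (6). Since $\mathbb E[V\mid E]>\eta h$, Jensen's inequality and (8) give
$$
U(E)\le\mathbb E\big[\mathbf 1_E\,e^{t(V-\eta h)}\big]\le e^{-\kappa h}.
$$

For (a), draw all entries $G_{j,i}(x)$ independently and uniformly from $[0,1]$. Put $h=\lceil3q/\kappa\rceil$. Fix $n$, $I$, a set $E$ of size $k\ge k_0$, an $I$-sunflower $w^1,\dots,w^h$, and labels $y_1,\dots,y_h$.

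Given the shared entries on $I$, the $hk$ variables $\Phi_{y_i,n}(\xi^{w^i}(x))$, for $i\in[h]$ and $x\in E$, are independent with nonpositive means. By (8) and Markov's inequality, the probability that every $w^i$ is biased on $E$ with witness $y_i$ is at most $e^{-\kappa hk}$.

For a given $k$, the number of choices is at most
$$
Q2^Q\cdot2^{qk}\cdot(Q2^{QB})^h\le2^{qk+4QBh}\le e^{2\kappa hk/3}.
$$
The total failure probability is therefore at most $\sum_{k\ge k_0}e^{-\kappa hk/3}\le\sum_{k\ge k_0}e^{-k}<1/2$.

Each quantity $Z_y^w$ and $\mathbb E_U\,r(\xi^w)$ is an average of $2^q$ independent variables in $[0,\Lambda]$. By Hoeffding's inequality, (7) fails with probability at most $2(Q+1)2^{QB}e^{-4\kappa2^q}<1/2$. Hence a suitable table exists. ∎

**Step 3: Counting biased tasks.** We use the branching argument of Erdős and Rado [19].

**Lemma 3.** *Let $\mathcal W\subseteq[D]^Q$ and $k\le Q$. Suppose that, for each $i<k$, every $I$-sunflower in $\mathcal W$ with $|I|=i$ has at most $h_i$ members. Then*
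$$
\frac{|\mathcal W|}{D^Q}\le\prod_{i=0}^{k-1}\frac{Qh_i}{D}.
$$

*Proof.* Consider the members of $\mathcal W$ with prescribed values on a set $I$ of size $i<k$. Choose a maximal $I$-sunflower among them. By maximality, each of these members agrees with some tuple of the sunflower at a coordinate outside $I$. They are thus covered by at most $Qh_i$ sets, each prescribing one further coordinate.

Starting from $I=\emptyset$ and repeating $k$ times covers $\mathcal W$ by at most $\prod_iQh_i$ sets of size $D^{Q-k}$. ∎

**Step 4: Bounding what a short output can achieve.** Fix $S$ and the seed. Call a client output *short* if it is a label or a message that is not long. Each string $c$ partitions $\mathcal X$ into the *cells*
$$
E(c,x)=\{x':M(c,x')=M(c,x)\}.
$$
We discard two kinds of cells.

First, we discard the *small* cells with short output.

- In setting (a), a cell is small if it has fewer than $k_0$ points. There are at most $(Q+2)2^{q-\log B-C}$ short outputs. Their small cells have total measure at most $12Q(Q+2)2^{-C}/\kappa$.
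- In setting (b), a cell is small if its measure is below $\gamma=\eta/(\Lambda Q)$. There are $Q$ short outputs, so their small cells have total measure at most $\eta/\Lambda$.

All other cells are *large*. Second, for each task $w$, we discard the large cells of $c(w)$ on which $w$ is $n$-biased.

Put $h=3q/\kappa$ in setting (a) and $h=\kappa^{-1}\ln(1/\gamma)$ in setting (b). By Lemmas 2 and 3, at most a fraction $(Qh/D)^{n+1}$ of the tasks are $n$-biased on any fixed large cell. Take $w$ uniform and $x\sim U$ independently. A union bound over the $2^m$ strings $c$ gives
$$
\Pr\big(E(c(w),x)\text{ is large and }w\text{ is }n\text{-biased on it}\big)
\le2^m\Big(\frac{Qh}{D}\Big)^{n+1}\le\big(Qh\,2^{B'-B}\big)^{n+1}.
$$
In both settings, $Qh\,2^{B'-B}$ is $2^{-C}$ times a constant depending only on $Q$ and $\delta$. Choose $C$ so that $2^C\ge12Q/\kappa$ and each kind of discarded cell has average total measure at most $\eta/\Lambda$.

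For a task $w$, let $E_y$ be the set of inputs with short output and final label $y$. These sets are disjoint. Each is a union of cells of $c(w)$, because the server sees only $w$ and the message.

On every retained cell, each $\Phi_{y,n}(\xi^w)$ has conditional mean at most $\eta$. On the discarded cells it is at most $\Lambda$. Thus, for every $Y\subseteq[Q]$,
$$
\mathbb E_w\sum_{y\in Y}\mathbb E_U\big[\Phi_{y,n}(\xi^w)\mathbf 1_{E_y}\big]\le3\eta.
$$
By (7), removing the term $r$ costs at most $2\eta$. Since $\mathbb E_U[\ell_j(\xi^w)\mathbf 1_E]=Z_j^wP_j^w(E)$, normalizing the densities costs at most $(Q+n)\eta$. We obtain
$$
\mathbb E\sum_{y\in Y}P_y^w(E_y)\le n\,\mathbb E\sum_{y\in Y}\bar P^w(E_y)+\delta. \tag{9}
$$
This remains true after averaging over $S$ and the seed, even if $Y$ depends on $S$. From now on, $\mathbb E$ includes these averages.

**Step 5: Deriving the tradeoff.** Put
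$$
a=\mathbb E\sum_yP_y^w(E_y),\qquad u=\mathbb E\sum_y\bar P^w(E_y)\le1.
$$
By (9), $a\le nu+\delta$. A scheme that never offloads has $a=sp+(Q-s)A$, which proves (5).

Every class has probability at least $\pi_0$. Counting only the errors made with short output gives
$$
\varepsilon\ge\pi_0\,\mathbb E\sum_y\sum_{j\ne y}P_j^w(E_y)=\pi_0(Qu-a)\ge\frac{\pi_0(Q-n)}{n}\,a-\delta,
$$
where we used $\pi_0Q\le1$. Hence $a\le\sigma_n(\varepsilon+\delta)$.

A short output leads to either a wrong label or a correct one, so
$$
\Pr(\text{short})\le\varepsilon+\pi_0a+(\pi_1-\pi_0)\,\mathbb E\sum_{y\in S}P_y^w(E_y)
\le\varepsilon+\pi_0a+(\pi_1-\pi_0)\min\{a,s\}.
$$
The right side is nondecreasing in $a$, and (3) follows from (1).

Finally, let $F=\bigcup_{y\in S}E_y$. Taking $Y=S$ in (9) gives $sp\le n\,\mathbb E\bar P^w(F)+\delta$. Every OOD sample in $F$ is mislabeled, so
$$
(Q-s)A\le\mathbb E\sum_{j\notin S}\big(1-P_j^w(F)\big)\le Q\big(1-\mathbb E\bar P^w(F)\big).
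$$
This gives (4) and completes the proof of Theorem 2. ∎

## V. Cut-Layer Analysis and Model Splitting

Theorem 2(a) rules out feature compression in the worst case. For structured models compression is possible, but it consumes storage that could otherwise improve the exit rule. We now resolve this conflict for a class of linear models.

### A. Notations and Assumptions

A *selection task* has inputs $x\in\mathbb R^{Q\times D}$, where $D=2^B$. There is a tuple $w\in[D]^Q$ such that the label is almost surely the unique maximizer of $x_{j,w_j}$ over $j$. The class distributions are otherwise arbitrary. The tasks of Theorem 2(b) have this form.

Fix $\alpha\in(0,1)$ and $\mu\ge s$. Every message is limited to $D^\alpha$ bits. Call an integer pair $(n,N)$ with $s\le n\le N\le Q$ *feasible* if
$$
n+(1-\alpha)(N-n)\le\mu,
$$
and define
$$
A^*=\max_{(n,N)\text{ feasible}}\ \frac{N}{Q-s}\Big(1-\frac sn\Big). \tag{10}
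$$
Here $n$ counts the class scores that the client can evaluate. The number $N$ counts those that the server can compare using the message.

### B. Optimal Model Splitting

**Theorem 3 (Narrow cut layer).** *Fix $s$, $Q$, $\alpha$ and $\mu$, and limit messages to $D^\alpha$ bits.*

*(a) For all large $B$, some scheme with storage $\mu B+O(\log B)$ has $p=1$ and $A\ge A^*$ on every selection task.*

*(b) Fix $\delta\in(0,1)$ and take the families constructed for Theorem 2(b). Any sequence of schemes with storage at most $\mu B+o(B)$ satisfies, for all large $B$,*
$$
A\le A^*+\frac{Q(1-p)+\delta}{Q-s}.
$$

The theorem gives an explicit splitting rule. Feasibility implies $N\le(\mu-\alpha n)/(1-\alpha)$, so
$$
(Q-s)A^*\le\max_{n>0}\frac{\mu+\alpha s-\alpha n-\mu s/n}{1-\alpha}
=\frac{(\sqrt\mu-\sqrt{\alpha s})^2}{1-\alpha}.
$$
Equality holds when $n=\sqrt{\mu s/\alpha}$ and $N=(\mu-\alpha n)/(1-\alpha)$ form a feasible integer pair. In that regime, the client's exit should cover a number of classes proportional to the square root of its storage. The remaining storage goes to selecting features for the server.

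For example, take $s=2$, $\alpha=1/2$, $\mu=25$ and $Q\ge40$. The optimal pair is $(10,40)$, which gives $(Q-s)A=32$. Spending all the storage on the exit gives $23$.

### C. Proof of Theorem 3

**Step 1: Achievability.** Take a maximizing pair in (10). Choose uniformly random nested sets $S\subseteq T\subseteq J$ with $|T|=n$ and $|J|=N$. Store $w_j$ in full for $j\in T$. For $j\in J\setminus T$, store its first $\lceil(1-\alpha)B+2\log B\rceil$ bits. This uses at most $\mu B+O(\log B)$ bits.

The client finds the class with the largest score in $T$, breaking ties by index. It outputs that class if it lies in $S$. Otherwise it sends the ranking of all coordinates that are consistent with its stored bits, for the classes in $J$.

For large $B$ there are at most $QD^\alpha/B^2$ such coordinates. Their ranking takes $O(D^\alpha/B)\le D^\alpha$ bits. The server knows $w$, so it can read off the class with the largest score in $J$.

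Thus $p=1$, and every class in $T\setminus S$ is labeled correctly. By the symmetry argument of Theorem 1, a sample from $J\setminus T$ is offloaded with probability $1-s/n$, and it is then labeled correctly. Hence
$$
(Q-s)A\ge(n-s)+(N-n)(1-s/n)=N(1-s/n).
$$

**Step 2: Assigning a pair to each task.** For the converse, fix $S$ and the seed, and use the notation of Sec. IV-B in setting (b).

For $y\in S$, define the *exit set* $F_y(c)=\{x:M(c,x)=y\}$. Call it large if its measure is at least $\gamma=\eta/(\Lambda Q)$. Let $n(w)$ be the least $n\in\{s,\dots,Q\}$ such that $w$ is $n$-biased on none of the large exit sets of $c(w)$. This exists because no tuple is $Q$-biased.

If $s<n(w)\le\mu$, let $N(w)$ be the largest $N$ for which $(n(w),N)$ is feasible. Otherwise put $N(w)=Q$. Whenever $n(w)\le\mu$, we have
$$
N(w)\big(1-s/n(w)\big)\le(Q-s)A^*, \tag{11}
$$
since either the pair is feasible or the left side is zero.

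**Step 3: Excluding infeasible pairs.** There are at most $R=Q+2^{D^\alpha+1}$ client outputs. In this proof, call a cell $E(c,x)$ large if its measure is at least $\eta/(\Lambda R)$. The remaining cells have total measure at most $\eta/\Lambda$.

Lemma 2(b) bounds the sunflower size by $h'=O(1)$ on large exit sets, and by $h''=O(D^\alpha)$ on large cells.

Take an infeasible pair with $s<n\le N\le Q$. For independent uniform $w$ and $x$, consider the event that both of the following hold:

- $w$ is $(n-1)$-biased on a large exit set of $c(w)$;
- if $N>n$, the cell $E(c(w),x)$ is large and $w$ is $(N-1)$-biased on it.

For a fixed string $c$, input $x$ and exit set, apply Lemma 3 with $k=N$. Use $h_i=h'$ for $i<n$ and $h_i=h''$ for $n\le i<N$. A union bound shows that the event has probability at most
$$
s\,2^m\Big(\frac{Qh'}D\Big)^n\Big(\frac{Qh''}D\Big)^{N-n}
\le2^{(\mu-n-(1-\alpha)(N-n)+o(1))B}=o(1).
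$$
There are finitely many pairs, so the union $\mathcal B$ of these events also has probability $o(1)$, uniformly in $S$ and the seed.

Outside $\mathcal B$ we have $n(w)\le\mu$, since otherwise the event for $(n(w),n(w))$ occurs. Moreover, if the cell of $x$ is large, then $w$ is not $N(w)$-biased on it. This is automatic when $N(w)=Q$. Otherwise, such a bias would cause the event for $(n(w),N(w)+1)$.

**Step 4: Combining the two exits.** Let $p(w)$ and $A(w)$ be the two accuracies on task $w$, and let $F=\bigcup_{y\in S}F_y(c(w))$.

Integrate $\Phi_{y,n(w)}(\xi^w)$ over the exit set of $y$, and sum over $y\in S$. The large sets, the small sets and the term $r$ each contribute at most $\eta$. Therefore
$$
s\,p(w)\le n(w)\bar P^w(F)+3\eta. \tag{12}
$$

For $y\notin S$, the sets $\{\hat y=y\}$ are disjoint unions of cells outside $F$. Integrating $\Phi_{y,N(w)}(\xi^w)$ over them in the same way gives
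$$
(Q-s)A(w)\le N(w)\big(1-\bar P^w(F)\big)+3\eta+\Lambda\Pr(\mathcal B\mid w). \tag{13}
$$

By (12) and $n(w)\ge s$,
$$
1-\bar P^w(F)\le\big(1-s/n(w)\big)+\big(1-p(w)\big)+3\eta.
$$
Substitute this into (13), apply (11), and average over $w$, $S$ and the seed. Tasks with $n(w)>\mu$ contribute $o(1)$. We obtain
$$
(Q-s)A\le(Q-s)A^*+Q(1-p)+(3Q+3)\eta+o(1).
$$
Since $(3Q+3)\eta<\delta$, this proves (b). ∎

## VI. Conclusion

When any $n$ classes fit in $nB$ bits, a server reduces the worst-case client storage from an arithmetic mean of the personalized and full model sizes to their harmonic mean, up to rounding. No one-round scheme does asymptotically better, and random decoy classes attain the whole optimal storage–uplink–error tradeoff. For selection tasks with a narrow cut layer, we also found how to divide storage between the exit rule and the features.

These results concern inference only, and the upper bounds are averages over the main classes. The table in Theorem 2(a) is non-explicit, and our constant $C$ grows exponentially with $Q$. The lower bounds therefore make no numerical claim about the datasets in [1]. They show that any better asymptotic guarantee must use properties of the data beyond the fact that a few classes are cheap to classify.

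## References

[1] D.-J. Han, D.-Y. Kim, M. Choi, C. G. Brinton, and J. Moon, "SplitGP: Achieving both generalization and personalization in federated learning," *IEEE INFOCOM*, 2023. arXiv:2212.08343.

[2] D.-J. Han et al., "Federated split learning with joint personalization-generalization for inference-stage optimization in wireless edge networks," *IEEE Trans. Mobile Computing*, 2024.

[3] J. Youn, Y. R. Choi, G. Lee, S. Ha, H.-S. Kim, and S. Bahk, "HARMONY: Bridging the personalization-generalization gap by mitigating representation skew in heterogeneous split federated learning," arXiv:2605.07211, 2026.

[4] G. Hinton, O. Vinyals, and J. Dean, "Distilling the knowledge in a neural network," arXiv:1503.02531, 2015.

[5] H. Shen, S. Han, M. Philipose, and A. Krishnamurthy, "Fast video classification via adaptive cascading of deep models," *CVPR*, 2017.

[6] W. Jitkrittum, N. Gupta, A. K. Menon, H. Narasimhan, A. S. Rawat, and S. Kumar, "When does confidence-based cascade deferral suffice?" *NeurIPS*, 2023.

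[7] Z. Fang, Y. Li, J. Lu, J. Dong, B. Han, and F. Liu, "Is out-of-distribution detection learnable?" *NeurIPS*, 2022.

[8] J. E. Elias and S. P. Gygi, "Target-decoy search strategy for increased confidence in large-scale protein identifications by mass spectrometry," *Nature Methods*, 2007.

[9] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*. Springer, 2005.

[10] L. Carter, R. Floyd, J. Gill, G. Markowsky, and M. Wegman, "Exact and approximate membership testers," *STOC*, 1978.

[11] A. Guo and J. Li, "Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing," arXiv:2602.00906, 2026.

[12] M. B. Westover and J. A. O'Sullivan, "Achievable rates for pattern recognition," *IEEE Trans. Information Theory*, 2008.

[13] G. Brown, M. Bun, V. Feldman, A. Smith, and K. Talwar, "When is memorization of irrelevant training data necessary for high-accuracy learning?" *STOC*, 2021.

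[14] T. S. Ferguson, "Who solved the secretary problem?" *Statistical Science*, 1989.

[15] A. V. Gnedin, "A solution to the game of googol," *Annals of Probability*, 1994.

[16] D. Unruh, "Random oracles and auxiliary input," *CRYPTO*, 2007.

[17] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

[18] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang, "Lifting with sunflowers," *ITCS*, 2022.

[19] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Mathematical Society*, 1960.
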